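# Sparse Recovery Algorithms: Necessary Conditions for the Success of Iterative Hard Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what a measurement matrix must satisfy if iterative hard thresholding recovers all vectors of sparsity up to $s$ from all sparse starting points. The first answer is that basis pursuit must succeed too. It does so for the same sparsity $s$ when the matrix is arbitrary and the step is short, and for a sparsity proportional to $s$ when the columns are normalized and the step is arbitrary. The second answer concerns restricted isometry constants. With normalized columns and the optimal number of rows, a multiple of the matrix must satisfy $\delta_{s/4}\le 1-\exp(-C\sqrt{\ln s})$. This is best possible up to the value of $C$. No stability and no rate of convergence are assumed. The main tool is a new inequality for the entries of sparse vectors that almost lie in the null space.

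## 1 Introduction

In this paper, we compare two ways of reconstructing a sparse vector $x\in\mathbb C^N$ from $y=Ax\in\mathbb C^m$. The matrix $A$ is fixed and no random model is involved. The two algorithms are:

**Basis Pursuit:** find a solution of
$$\underset{z\in\mathbb C^N}{\text{minimize}}\ \|z\|_1\quad\text{subject to } Az=y.\tag{BP}$$

**Iterative Hard Thresholding:** given a step $\mu>0$ and an $s$-sparse vector $x^0$, compute
$$x^{n+1}=H_s\big(x^n+\mu A^*(y-Ax^n)\big),\tag{IHT}$$
where $H_s$ retains $s$ entries of largest modulus.

**Definition 1.** We say that (IHT) *succeeds at level $s$* if $x^n\to x$ for all $s$-sparse $x$ and all $s$-sparse $x^0$, with $y=Ax$. It *succeeds up to level $s$* if it succeeds at each level $1,\dots,s$ with the same step.

When success is a hypothesis, it need only hold for one way of breaking ties in $H_s$. When it is a conclusion, it holds for all ways.

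The usual theorems on (IHT) conclude success up to level $s$. Following Blumensath and Davies [4], Foucart [10] proved it for $\mu=1$ under the condition $\delta_{3s}<1/2$. The constant was later raised to $1/\sqrt3$ in [11] and to $(\sqrt5-1)/2$ in [18]. For basis pursuit, the bound $\delta_{2s}<0.4652$ reported in [10] has become the sharp bound $\delta_{2s}<1/\sqrt2$ of Cai and Zhang [6]. In [10], such conditions are ranked by the number of random measurements that they call for. Sufficient conditions cannot tell us, however, whether one algorithm really works on more matrices than another, or whether restricted isometry is really needed.

For basis pursuit, success is equivalent to the null space property, and restricted isometry is not needed [5, 9]. For orthogonal matching pursuit stopped after $s$ steps, success implies that of basis pursuit, by the exact recovery condition of Tropp [17]. That argument relies on the algorithm never selecting a wrong index, so it does not apply to (IHT), which may correct its mistakes. Stable recovery by any decoder also implies a form of the null space property [8]. Exact recovery alone does not, since an unrestricted decoder needs only $2s$ measurements. Finally, the fixed points of (IHT) were studied in [3, 1, 7], and Cartis and Thompson [7] used them to obtain sufficient conditions. We are not aware of an earlier result deriving the null space property, or a quantitative lower restricted isometry bound, from the convergence of (IHT).

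Section 3 shows that basis pursuit succeeds when (IHT) does, and Section 4 determines how much restricted isometry (IHT) requires. We make no claim about the weaker notion of success in which only $x^0=0$ is allowed.

## 2 Restricted Isometry Constants and Fixed Points

We write $a_1,\dots,a_N$ for the columns of $A$, and we set $G:=A^*A$ and $G_S:=A_S^*A_S$. The number of nonzero entries of $u$ is $\|u\|_0$. The moduli of its entries, in nonincreasing order and continued by zeros, are $u_1^*\ge u_2^*\ge\cdots$. Levels never exceed $N$, and noninteger orders are rounded down. The two sides of the restricted isometry property behave differently here, so we separate them.

**Definition 2.** The numbers $\alpha_t$ and $\beta_t$ are the best constants in
$$\alpha_t\|u\|_2^2\le\|Au\|_2^2\le\beta_t\|u\|_2^2\qquad\text{for all $t$-sparse } u\in\mathbb C^N.$$
The restricted isometry constant is $\delta_t=\max\{1-\alpha_t,\beta_t-1\}$.

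The next proposition contains all that we extract from the convergence of the algorithm. Its third part rests on the description of fixed points in [3]. The symmetric energy in the proof of its second part is an idea from the study of threshold networks [15].

**Proposition 1.** *Suppose that* (IHT) *succeeds at level $t$. Then*

(a) $\alpha_{2t}>0$;

(b) $\mu\beta_t\le2$;

(c) *if $h\neq0$, $|T|=t$, and $(Gh)_T=0$, then*
$$\#\{i\in T:\ |h_i|>\mu\|Gh\|_\infty\}<|\operatorname{supp}(h)\setminus T|.\tag{1}$$

*Proof.* (a) A nonzero $2t$-sparse null vector is a difference $x-z$ of $t$-sparse vectors. With $y=Ax$, the iteration started at $z$ never moves.

(b) Take $x=0$ and consider the symmetric function
$$E(z,z'):=\|z-z'\|_2^2+2\mu\Re\langle Az,Az'\rangle.$$
As a function of $z'$, it differs from $\|z'-(z-\mu Gz)\|_2^2$ by a constant. Thus $x^{n+1}$ minimizes $E(x^n,\cdot)$ among $t$-sparse vectors, and $E(x^n,x^{n+1})\le E(x^{n-1},x^n)$. This nonincreasing sequence tends to zero. For every $t$-sparse $x^0$, we obtain
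$$0\le E(x^0,x^1)\le E(x^0,-x^0)=4\|x^0\|_2^2-2\mu\|Ax^0\|_2^2.$$

(c) The set $R:=\operatorname{supp}(h)\setminus T$ is nonempty, since otherwise $\|Ah\|_2^2=\langle Gh,h\rangle=0$, against (a). If (1) fails, there is $T_0\subseteq T$ with $|T_0|=|R|$ on which $|h_i|>\mu\|Gh\|_\infty$. Let $z$ be equal to $-h$ on $T_0$, to $1+\mu\|Gh\|_\infty$ on $T\setminus T_0$, and to zero elsewhere. Then $x:=z+h$ is supported on $(T\setminus T_0)\cup R$, hence is $t$-sparse. The vector $z+\mu Gh$ agrees with $z$ on $T$, and its other entries are strictly smaller in modulus. So the iteration with $y=Ax$ stays at $z\ne x$. □

For short steps, (c) is essentially sufficient as well, as in [3, 7]. We need this to verify our examples.

**Proposition 2.** *Suppose that $\alpha_{2t}>0$ and $\mu\beta_{2t}<1$. Suppose also that*
$$\#\{i\in T:\ |h_i|\ge\mu\|Gh\|_\infty\}<|R|\tag{2}$$
*whenever $h\ne0$, $|T|=t$, $(Gh)_T=0$, and $R:=\operatorname{supp}(h)\setminus T$ has size at most $t$. Then* (IHT) *succeeds at level $t$.*

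*Proof.* Put $d:=x^{n+1}-x^n$. Comparing $x^{n+1}$ and $x^n$ as approximations to $x^n+\mu G(x-x^n)$ gives $\|d\|_2^2\le2\mu\Re\langle G(x-x^n),d\rangle$. Hence
$$\|A(x-x^{n+1})\|_2^2\le\|A(x-x^n)\|_2^2-(1/\mu-\beta_{2t})\|d\|_2^2.$$
The sequence $(x^n)$ is therefore bounded, and its increments tend to zero. Any cluster point $z$ is then a best $t$-term approximation to $z+\mu Gh$, where $h:=x-z$.

If $h\neq0$, then $Gh\ne0$. It follows that $T:=\operatorname{supp}(z)$ has size $t$, that $(Gh)_T=0$, and that $|z_i|\ge\mu\|Gh\|_\infty$ on $T$. But $h=-z$ on $T\setminus\operatorname{supp}(x)$, which has at least $|R|$ elements. This contradicts (2). □

## 3 Basis Pursuit

In this section, we deduce the success of basis pursuit from that of iterative hard thresholding. Recall that every $s$-sparse vector is the unique solution of (BP) if and only if $\|v_S\|_1<\|v_{\overline S}\|_1$ for all $v\in\ker A\setminus\{0\}$ and all $|S|\le s$, see [13, Chapter 4].

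The first result loses nothing in sparsity and requires no normalization. Its condition on the step holds in the original setting $\mu=1$, $\|A\|_{2\to2}<1$ of [3], and for the step $3/4$ of [14] when $\delta_{2s}<1/3$.

**Theorem 1.** *Suppose that* (IHT) *succeeds at level $s$ with a step satisfying $\mu\beta_2<1$. Then every $s$-sparse vector $x$ is the unique solution of* (BP) *with $y=Ax$. More precisely,*
$$\|v_S\|_1\le\mu\beta_2\,\|v_{\overline S}\|_1\qquad\text{for all } v\in\ker A\text{ and all } |S|\le s.\tag{3}$$

*Proof.* We obtain a dual certificate from the best wrong support. Let $\sigma:=\operatorname{sgn}(v_S)$, with $\operatorname{sgn}(0)=0$. Let $h$ minimize
$$J(h):=\|Ah\|_2^2-2\Re\langle h,\sigma\rangle$$
among vectors with at most $s$ nonzero entries outside $S$. A minimizer exists because $\alpha_{2s}>0$. Set $g:=Gh$, $T:=\operatorname{supp}(h)\setminus S$, and $\gamma:=\|g_{\overline S}\|_\infty$. Optimality gives $g_S=\sigma$ and $g_T=0$. Since $\langle v,g\rangle=0$, we have $\|v_S\|_1\le\gamma\|v_{\overline S}\|_1$. It remains to bound $\gamma$.

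Suppose that $\gamma>0$, and pick $j\notin S\cup T$ with $|g_j|=\gamma$. Then $|T|=s$, for otherwise a change of $h_j$ would decrease $J$. We now exchange an index $i\in T$ for $j$, as Beck and Eldar do in [1, Theorem 2.4]:
$$0\le J\Big(h-h_ie_i-\frac{g_j}{\beta_2}e_j\Big)-J(h)\le-\frac{2\gamma^2}{\beta_2}+\beta_2\Big(|h_i|^2+\frac{\gamma^2}{\beta_2^2}\Big).$$
Thus $\gamma\le\beta_2|h_i|$ for every $i\in T$. On the other hand, $|\operatorname{supp}(h)\setminus T|\le s=|T|$, so (1) provides $i\in T$ with $|h_i|\le\mu\max\{1,\gamma\}$. We arrive at $\gamma\le\mu\beta_2\max\{1,\gamma\}$, and $\mu\beta_2<1$ forces $\gamma\le\mu\beta_2$. □

*Remark 1.* The constant in (3) is optimal. Fix $0<\rho<\mu<1$ and let $v:=(1,\varepsilon,\dots,\varepsilon)$ with $(N-1)\varepsilon=1/\rho$. Let the rows of $A$ be an orthonormal basis of $v^\perp$, so that $\beta_2=\beta_{2s}=1$. For $h,T,R$ as in Proposition 2, write $g:=Gh=h-\tau v$. Then $h_T=\tau v_T$, and $g\perp v$ yields
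$$|\tau|(N-1-2s)\varepsilon^2\le\|g\|_\infty\|v_R\|_1.$$
Since $(v_T)^*_{|R|}\|v_R\|_1\le\varepsilon(1+s\varepsilon)$, we get $(h_T)^*_{|R|}\le(\rho+o(1))\|g\|_\infty$ as $N\to\infty$. So (IHT) succeeds at level $s$ for large $N$, while $\|v_S\|_1=\rho\|v_{\overline S}\|_1$ for $S=\{1\}$.

Theorem 1 does not cover the unit step with normalized columns. The following result covers every step.

**Theorem 2.** *Suppose that $A$ has $\ell_2$-normalized columns and that* (IHT) *succeeds up to level $s$ with some step $\mu>0$. Then every $k$-sparse vector with $k\le cs$ is the unique solution of* (BP), *where $c>0$ is an absolute constant.*

*Suppose in addition that $\mu\ge\mu_0>0$ and $k\le c's$. If $S$ indexes $k$ largest entries of $x\in\mathbb C^N$ and if $\|Ax-y\|_2\le\eta$, then any minimizer $x^\star$ of $\|z\|_1$ subject to $\|Az-y\|_2\le\eta$ satisfies*
$$\|x-x^\star\|_p\le C\Big(\frac{\|x_{\overline S}\|_1}{s^{1-1/p}}+s^{1/p-1/2}\eta\Big),\qquad 1\le p<2.\tag{4}$$
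*Here $c'>0$ depends only on $\mu_0$, and $C$ depends only on $\mu_0$ and $p$.*

Estimate (4) has the form obtained in [10, Theorem 1] from a small restricted isometry constant, except that $p=2$ is missing. We shall see that it can fail for $p=2$. The proof rests on the following inequality, which is established in the Appendix.

**Theorem 3.** *Suppose that $A$ has $\ell_2$-normalized columns and that* (IHT) *succeeds up to level $s$ with a step $\mu\ge\mu_0>0$. Then, for all $(s/4)$-sparse $u$ and all integers $k,q\ge1$,*
$$k\,(u_k^*)^2\le C^q\Big(\frac sk\Big)^{1/q}\|Au\|_2^2,\tag{5}$$
*where $C$ depends only on $\mu_0$.*

*Proof (of Theorem 2).* We start with (4), for $k\ge1$. We may take $c'\le1/8$, so that $n:=\lfloor s/4\rfloor\ge s/8\ge k$. Put $v:=x^\star-x$ and $u:=H_n(v)$. Split $v$ into blocks of $n$ entries in order of decreasing modulus. The $\ell_2$-norm of each block after the first is at most $n^{-1/2}$ times the $\ell_1$-norm of the previous one. Since $\beta_s\le2/\mu_0$ and $\|Av\|_2\le2\eta$, this gives
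$$\|Au\|_2\le2\eta+Cs^{-1/2}\|v\|_1.\tag{6}$$
By (5) with $q=2$, and for $c'$ small enough,
$$\|v_S\|_1\le\sum_{j\le k}u_j^*\le C(sk)^{1/4}\|Au\|_2\le\tfrac14\big(\|v\|_1+\sqrt s\,\eta\big).$$
The minimality of $x^\star$ implies $\|v\|_1\le2\|v_S\|_1+2\|x_{\overline S}\|_1$. Therefore
$$\|v\|_1\le4\|x_{\overline S}\|_1+\sqrt s\,\eta.\tag{7}$$
Now choose $q$ with $p(1+1/q)<2$. Summing (5) gives $\|u\|_p\le Cs^{1/p-1/2}\|Au\|_2$, and we also have $\|v-u\|_p\le n^{1/p-1}\|v\|_1$. Together with (6) and (7), this proves (4).

As for the first assertion, normalization gives $\beta_2\le2$. If $\mu<1/2$, Theorem 1 applies. Otherwise we use (4) with $\mu_0=1/2$, $p=1$, and $\eta=0$. □

*Remark 2.* If basis pursuit with a real $m\times N$ matrix recovers all $2j$-sparse vectors, then $m\ge j\ln(N/(4j))/\ln9$, see [12] or [13, Theorem 10.11]. For a complex matrix, apply this to the $2m$ real and imaginary parts of the rows. When $m<N$, recovery of all $k$-sparse vectors also requires $m\ge2k$. Taking $j=\lfloor k/2\rfloor$, we see that $k$-sparse recovery by (BP) with $k\ge2$ and $m<N$ requires
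$$m\ge c\,k\ln(eN/m).\tag{8}$$
Under the hypotheses of Theorem 1 or Theorem 2, and for $s$ larger than a constant, (IHT) therefore needs on the order of $s\ln(eN/m)$ measurements. This holds even for exact data, and however slowly it converges.

## 4 Iterative Hard Thresholding

In this section, we give the necessary counterpart of conditions such as $\delta_{3s}<1/2$. The upper restricted isometry inequality is needed with a constant bound. The lower one is needed up to a factor $\exp(C\sqrt{\ln s})$, and a loss of this order does occur.

**Theorem 4.** *Suppose that $A\in\mathbb C^{m\times N}$ has $\ell_2$-normalized columns, with $m<N$ and $m\le Ks\ln(eN/s)$. If* (IHT) *succeeds up to level $s\ge4$ with some step $\mu>0$, then*
$$1/C\le\mu\le2,\qquad\beta_s\le C,\qquad\alpha_{s/4}\ge\exp\big(-C\sqrt{\ln s}\big),$$
*where $C$ depends only on $K$. In particular, with a larger $C$, a multiple of $A$ satisfies*
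$$\delta_{s/4}\le1-\exp\big(-C\sqrt{\ln s}\big).$$
*The same conclusions hold for any number of rows if $\mu\ge\mu_0>0$, with $C$ depending only on $\mu_0$.*

*Proof.* We first bound the step from below. Let $j:=\lfloor1/(2\mu\beta_2)\rfloor$ and suppose that $j\ge1$. By (3), any $s$ entries of a nonzero null vector carry less than a fraction $\mu\beta_2$ of its $\ell_1$-norm. So any $js$ entries carry less than half, and (8) gives $cjs\ln(eN/m)\le m$. The hypothesis
$$m/s\le K\ln(eN/m)+K\ln(m/s)$$
implies $m/s\le C\ln(eN/m)$. Hence $j\le C$. Since $\beta_2\le2$, we obtain $\mu\ge1/C$ in all cases.

Proposition 1(b) now gives $\mu\le2$ and $\beta_s\le2/\mu$. Dividing (5) by $k$ and summing yields
$$\|u\|_2^2\le(1+q)\,C^qs^{1/q}\|Au\|_2^2\qquad\text{for all $(s/4)$-sparse }u.$$
We take $q=\lceil\sqrt{\ln s}\,\rceil$. The required multiple of $A$ is $A/\sqrt{\beta_s}$. □

*Remark 3.* The implications of Section 3 cannot be reversed. If $N\ge ms$ and each normalized column has at most $d$ nonzero entries, then some row has $s$ entries of modulus at least $d^{-1/2}$, so $\beta_s\ge s/d$. With the optimal number of rows, (IHT) therefore requires $d\ge cs$, whatever the step. Basis pursuit succeeds with $d$ of order $\ln(eN/s)$, see [2].

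**Theorem 5.** *There are absolute constants $c,K>0$ with the following property. For $s$ and $N/s$ large enough, there is a real $m\times N$ matrix with $\ell_2$-normalized columns, $m<N$, and $m\le Ks\ln(eN/s)$, for which* (IHT) *with $\mu=1/10$ succeeds up to level $s$, although*
$$\alpha_{s/4}\le\alpha_{\sqrt s}\le\exp\big(-c\sqrt{\ln s}\big).$$
*Every multiple of this matrix has $\delta_{s/4}\ge1-2\exp(-c\sqrt{\ln s})$.*

*Proof.* We first build a square block. Take a rooted tree in which all leaves have depth $L\ge1$ and all other nodes have $d$ children, where $\sqrt d=15^{L+2}$. For vectors indexed by the nodes, define
$$(A_0h)_i:=\gamma_ih_i-\frac2{\sqrt d}\sum_{j\text{ child of }i}h_j,$$
where $\gamma_i=1$ at the root and $\gamma_i=\sqrt{1-4/d}\ge0.99$ elsewhere. This matrix is triangular and invertible, has normalized columns, and satisfies $\|A_0\|_{2\to2}\le3$. If $A_0h$ is the indicator of the leaves, then $\|A_0h\|_2=d^{L/2}$, while the entry of $h$ at the root is at least $(2\sqrt d)^L$. So the least eigenvalue of $A_0^*A_0$ is at most $4^{-L}$.

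Let us verify (2) for $A_0$, with $T$ of any size. Let $h\ne0$, $r:=A_0h$, and $g:=A_0^*r$, with $g_T=0$ and $\|g\|_\infty=1$. The set $R=\operatorname{supp}(h)\setminus T$ is nonempty. Writing $p(i)$ for the parent of $i$, we have
$$g_i=\gamma_ir_i-\frac2{\sqrt d}r_{p(i)},$$
the last term being absent at the root. It follows that $\|r\|_\infty\le2$ and that
$$|r_i|\le\frac{2.1}{\sqrt d}|r_{p(i)}|\le\frac5{\sqrt d}\qquad\text{for }i\in T.\tag{9}$$
Let $n_i$ count the strict descendants of $i$ that lie in $R$. We claim that a node at height $l$ above the leaves satisfies
$$|h_i|\le7^{l+1}\big(|r_i|+n_i/\sqrt d\big).\tag{10}$$
This is clear for $l=0$. For the induction step, we use (9) for children in $T$, the bound $|r_j|\le2$ for children in $R$, and $h_j=0$ for the other children. We get
$$\gamma_i|h_i|\le|r_i|+\frac2{\sqrt d}\sum_{j\text{ child of }i}|h_j|\le(1+4.2\cdot7^l)|r_i|+4\cdot7^l\frac{n_i}{\sqrt d},$$
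which implies (10).

Since $\sum_in_i\le L|R|$, fewer than $|R|$ nodes have $n_i>L$. Every other node of $T$ satisfies
$$|h_i|\le7^{L+1}(5+L)/15^{L+2}<1/10.$$
This is (2).

The tree has $n\le2d^L\le e^{CL^2}$ nodes. We choose the largest $L$ with $n\le\sqrt s$, so that $L\ge c\sqrt{\ln s}$. Next, let $A_1$ be a matrix with $N-n$ normalized columns, at most $Cs\ln(eN/s)$ rows, and $\delta_{2s}\le1/12$. A normalized random sign matrix will do [13, Chapter 9]. Let $|T|,|R|\le s$, let $h\neq0$ be supported on $T\cup R$, and suppose that $g:=A_1^*A_1h$ vanishes on $T$. Then
$$\|h_T\|_2=\|(h-g)_T\|_2\le\tfrac1{12}\|h\|_2\le\tfrac1{11}\|g_R\|_2\le\tfrac1{11}\sqrt{|R|}\,\|g\|_\infty,$$
so (2) holds for $A_1$ too.

Finally, let $A$ be block diagonal with blocks $A_0$ and $A_1$. Adding (2) over the blocks on which $h$ is nonzero gives (2) for $A$ at every level $t\le s$. Since $\alpha_{2s}>0$ and $\mu\beta_{2s}\le9/10$, Proposition 2 applies. Moreover, $\alpha_{\sqrt s}\le4^{-L}$. The last assertion holds because every multiple of $A$ has $\delta_t\ge(\beta_t-\alpha_t)/(\beta_t+\alpha_t)$, and $\beta_t\ge1$. □

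*Remark 4.* Take for $x$ a $\sqrt s$-sparse vector attaining $\alpha_{\sqrt s}$, and set $y=0$ and $\eta=\|Ax\|_2$. Then $x^\star=0$, which shows that (4) fails for $p=2$.

*Remark 5.* Hard thresholding pursuit [11] stalls at the points constructed in Proposition 1(c). Assuming $\alpha_{2s}>0$, Theorem 1 therefore holds for it as well. So does Theorem 3 if $\mu\le2$, with a constant depending on an upper bound for $\beta_s$.

## Appendix: Proof of Theorem 3

We may assume that $s\ge4$. Set $\Lambda:=2/\mu_0$. By Proposition 1, we have $\mu\le2$, $\alpha_s>0$, and $1\le\beta_s\le\Lambda$. Unless stated otherwise, constants depend only on $\Lambda$.

We use two counting facts. First, (1) implies that
$$\#\{i:|h_i|>2\theta\}\le2\,|\operatorname{supp}(h)\setminus T|\qquad\text{if }|T|\le s,\ (Gh)_T=0,\ \|Gh\|_\infty\le\theta.\tag{11}$$
Second, since $\|(Gh)_S\|_2^2\le\Lambda\|Ah\|_2^2$ for $|S|\le s$,
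$$\#\{j:|(Gh)_j|\ge\theta\}\le b\qquad\text{if }\ \Lambda\|Ah\|_2^2/\theta^2\le b<s.\tag{12}$$

The difficulty in using (11) is that it involves the correlations with all $N$ columns. Lemmas 1 and 2 control these correlations in two different ways. Lemma 3 then leads to (5) for vectors with at most $20k$ nonzero entries. A comparison of scales gives the general case.

**Lemma 1.** *Let $u$ be $s$-sparse, let $R$ be an index set, and put $T:=\operatorname{supp}(u)\setminus R$. Let $0<b<s$ and $\theta>0$ satisfy $\theta^2\ge\Lambda\|Au\|_2^2/b$. Then there is a vector $h$ such that*

(i) $\|Ah\|_2^2+\|A(u-h)\|_2^2\le\|Au\|_2^2$;

(ii) *outside $T$, the vectors $h$ and $u$ differ in at most $b$ entries;*

(iii) *$\|Gh\|_\infty\le\theta$, and at most $2(|R|+b)$ entries of $h$ exceed $2\theta$ in modulus.*

*Proof.* Let $h$ minimize $\|Ah\|_2^2+2\theta\|(u-h)_{\overline T}\|_1$, which is coercive because $A_T$ is injective. With $g:=Gh$, the optimality conditions are $g_T=0$, $\|g\|_\infty\le\theta$, and $g_j=\theta\operatorname{sgn}(u_j-h_j)$ whenever $j\notin T$ and $h_j\ne u_j$. In particular,
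$$\langle A(u-h),Ah\rangle=\theta\|(u-h)_{\overline T}\|_1\ge0,$$
which gives (i). Then (ii) follows from (12), and (iii) follows from (11). □

**Lemma 2.** *Let $|V|\le n\le s/2$, and suppose that $G_V$ has at most $d$ eigenvalues below $\lambda\in(0,1]$. If $u$ is supported on $V$ and $\theta>0$, then*
$$\#\{i:|u_i|>3\theta\}\le4d+25\Lambda^2\frac{\sqrt n\,\|Au\|_2}{\lambda^2\theta}.\tag{13}$$

*Proof.* By homogeneity we assume that $\|Au\|_2^2=n$. We also assume that $\theta\ge4\Lambda^2/\lambda^2$, since otherwise the right-hand side exceeds $n$.

Apply Lemma 1 with $R=V$ and $b:=\Lambda n/\theta^2\le n/\theta$. It gives a vector $z$, differing from $u$ in at most $b$ entries, with $\|Az\|_2^2\le n$ and $\|Gz\|_\infty\le\theta$. The set $U:=V\cup\operatorname{supp}(z)$ has size at most $2n\le s$. Let $P$ be the spectral projector of $G_U$ for the eigenvalues below $\lambda$. By interlacing, its rank is at most $d+b$.

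Consider the compact convex set
$$\mathscr C:=\{h:\ \operatorname{supp}(h)\subseteq U,\ Ph=Pz,\ \|Gh\|_\infty\le\theta\}.$$
Let $h$ be an extreme point of the set of minimizers of $\|(Gh)_U\|_1$ over $\mathscr C$, and put $g:=Gh$. Since $z\in\mathscr C$,
$$\|g_U\|_1\le\|(Gz)_U\|_1\le\sqrt{2n}\sqrt{\Lambda n}\le2\Lambda n.$$
So $\|g_U\|_2^2$ and $\|(Gz)_U\|_2^2$ are both at most $2\Lambda n\theta$. In view of $Ph=Pz$, we deduce
$$\|h-z\|_2^2\le\frac{8\Lambda n\theta}{\lambda^2},\qquad\|Ah\|_2^2\le\|Az\|_2^2+\frac{\|g_U\|_2^2}\lambda\le\frac{3\Lambda n\theta}\lambda.\tag{14}$$
By (12), the set $B:=\{j:|g_j|=\theta\}$ has size at most $3\Lambda^2n/(\lambda\theta)$, this number being less than $s$.

We claim that $R:=\operatorname{supp}(g_U)$ has size at most $2(d+b+|B|)$. For $\tau\in\mathbb R^R$, let $h'$ be the vector supported on $U$ with $(Gh')_i=\tau_ig_i$ on $R$ and $(Gh')_i=0$ on $U\setminus R$. The conditions $Ph'=0$ and $(Gh')_B=0$ amount to at most $2(d+b+|B|)$ real linear equations in $\tau$. If the claim failed, they would have a solution with $h'\neq0$. For small real $\varepsilon$, the vectors $h+\varepsilon h'$ would lie in $\mathscr C$, and the objective would be affine in $\varepsilon$. They would all be minimizers, contradicting the extremality of $h$.

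By (11) with $T=U\setminus R$, at most $4(d+b+|B|)$ entries of $h$ exceed $2\theta$ in modulus. By (14), at most $8\Lambda n/(\lambda^2\theta)$ entries of $h-z$ exceed $\theta$. Finally, $u-z$ has at most $b$ nonzero entries. Adding these three counts gives (13). □

**Lemma 3.** *For each $\varepsilon\in(0,1)$, there is $\lambda\in(0,1]$, depending only on $\varepsilon$ and $\Lambda$, such that $G_V$ has at most $2\varepsilon|V|$ eigenvalues below $\lambda$ whenever $|V|\le s/2$.*

*Proof.* Label $V=\{1,\dots,n\}$ so that $a_t$ is, among $a_t,\dots,a_n$, farthest from the span of $a_1,\dots,a_{t-1}$. Call this distance $\pi_t$. Then $1=\pi_1\ge\dots\ge\pi_n>0$. Set
$$\rho:=\frac\varepsilon{768\Lambda},\qquad\kappa:=\frac\varepsilon{8\Lambda},\qquad w:=\lfloor\rho n\rfloor,\qquad\lambda_t:=\Big(\frac{\pi_t^2}\Lambda\Big)^{1/\rho}.$$
The determinant of $G_{\{1,\dots,t\}}$ is $\pi_1^2\cdots\pi_t^2\ge\pi_t^{2n}=\lambda_t^{\rho n}\Lambda^n$, and its eigenvalues are at most $\Lambda$. Therefore
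$$G_{\{1,\dots,t\}}\text{ has at most $\rho n$ eigenvalues below }\lambda_t.\tag{15}$$
We shall prove that, for some $c=c(\varepsilon,\Lambda)>0$,
$$\pi_{t+w+1}\ge c\lambda_t^2\qquad\text{whenever }t+w\le(1-\varepsilon)n.\tag{16}$$
This is enough. Indeed, starting from $t=1$ and using (16) at most $1/\rho$ times, we reach an index $t>(1-\varepsilon)n-w$ for which $\lambda_t$ is bounded below in terms of $\varepsilon$ and $\Lambda$. By (15) and interlacing, $G_V$ has at most $\rho n+n-t\le2\varepsilon n$ eigenvalues below $\lambda_t$.

To prove (16), write $\pi:=\pi_{t+w+1}$. We may assume that $4\pi^2\le\rho\kappa$. Let $T:=\{1,\dots,t+w\}$ and $J:=V\setminus T$, so that $|J|\ge\varepsilon n$. For $j\in J$, write
$$a_j=Ab^j+r_j,$$
where $b^j$ is supported on $T$ and $r_j$ is orthogonal to the columns of $A_T$. Then $\|A^*r_j\|_\infty\le\|r_j\|_2\le\pi$. Applying (1) to $e_j-b^j$, which has one nonzero entry outside $T$, we find that
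$$\|b^j\|_\infty\le2\pi.\tag{17}$$

Let $I$ be the set of $i\in T$ with $\sum_{j\in J}|b_i^j|^2\ge\kappa$. Let $Q$ be the projector onto the orthogonal complement of the columns of $A_I$. In the Frobenius norm,
$$\|QA_J\|_F\le\sqrt{\Lambda\kappa n}+\pi\sqrt n\le\sqrt{\varepsilon n/2},\qquad\|(\mathrm{Id}-Q)A_J\|_F^2\le\Lambda|I|.$$
Since $\|A_J\|_F^2=|J|\ge\varepsilon n$, it follows that $|I|\ge\varepsilon n/(2\Lambda)$.

Now let $\xi_j$, $j\in J$, be independent variables, equal to $\pm1$ with probability $\rho/2$ each and to zero otherwise. Put $u:=\sum_{j\in J}\xi_j(e_j-b^j)$, so that $\mathbb E\|Au\|_2^2\le n\pi^2$. For $i\in I$, we have $\sigma_i^2:=\mathbb E|u_i|^2\ge\rho\kappa$, and (17) gives
$$\mathbb E|u_i|^4\le3\sigma_i^4+4\pi^2\sigma_i^2\le4\sigma_i^4.$$
By the Paley–Zygmund inequality, $|u_i|$ exceeds $3\theta:=\sqrt{\rho\kappa/2}$ with probability at least $1/16$.

On the other hand, $u$ is supported on $V':=T\cup\operatorname{supp}(\xi)$. By (15), $G_{V'}$ has at most $\rho n+w+\|\xi\|_0$ eigenvalues below $\lambda_t$, and this number has expectation at most $3\rho n$. Taking expectations in (13), we obtain
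$$\frac{\varepsilon n}{32\Lambda}\le12\rho n+\frac{25\Lambda^2n\pi}{\lambda_t^2\theta}.$$
Since $12\rho=\varepsilon/(64\Lambda)$, this proves (16). □

Apply Lemma 3 with $\varepsilon=1/320$ and $V=\operatorname{supp}(u)$, and then Lemma 2 with $n=|V|$ and $\theta=u_k^*/4$. If $n\le20k$, then $4d\le k/2$. We obtain a constant $C_0$ such that
$$k(u_k^*)^2\le C_0\|Au\|_2^2\qquad\text{whenever }\|u\|_0\le\min\{20k,s/2\}.\tag{18}$$

We can now prove (5). Fix $q\ge1$, and let $M$ be the least constant for which
$$k(u_k^*)^2\le M(s/k)^{1/q}\|Au\|_2^2\qquad\text{whenever }\|u\|_0\le\min\{s/4+8k,\ s/2\}.\tag{19}$$
Since $\alpha_s>0$, this constant is finite and is attained for some $u\ne0$ and some $k\le s/2$. We must show that $M\le C^q$, so we assume that $M>\max\{16^q,C_0\}$.

*A bound for tails.* We first show that, if $\ell$ is a positive multiple of $4$ and $\|u\|_0\le\min\{s/4+\ell,\ s/2\}$, then
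$$\sum_{j>\ell}(u_j^*)^2\le C_1M(s/\ell)^{1/q}\|Au\|_2^2.\tag{20}$$
Summing (19) directly would cost a factor $q$. We avoid this by splitting $u$ into pieces that share the energy $\|Au\|_2^2$.

We may assume that $u\ne0$ and $\ell\le s$. For $0\le i<q$, put $k_i:=16^i\ell$ and $\theta_i:=\sqrt{2\Lambda/k_i}\,\|Au\|_2$. Start from $u^0:=u$. As long as $k_i\le s/8$, let $R_i$ index $k_i$ largest entries of $u$. Apply Lemma 1 to $u^i$ with $R=R_i$, $b=k_i/2$, and $\theta=\theta_i$. Call the result $h^i$, and set $u^{i+1}:=u^i-h^i$.

Step $i$ adds at most $k_i/2$ indices to the support. Hence $h^i$ and $u^{i+1}$ have at most $s/4+2k_i\le s/2$ nonzero entries. Moreover, (i) gives $\|Au^i\|_2\le\|Au\|_2$, so each application of the lemma is legitimate, and
$$\sum_i\|Ah^i\|_2^2\le\|Au\|_2^2.\tag{21}$$

By (ii), the identity $h^i=u-\sum_{i'<i}h^{i'}$ holds on all but $k_i/2$ indices of $R_i$. By (iii), the sum in this identity has modulus at most $\sum_{i'}2\theta_{i'}\le3\theta_0$ on all but $\sum_{i'<i}3k_{i'}\le k_i/5$ indices. Consequently,
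$$u^*_{k_i}\le(h^i)^*_{k_i/4}+3\theta_0.$$
We may use (19) for $h^i$ with $k=k_i/4$, and we find
$$k_i(u^*_{k_i})^2\le32M(s/\ell)^{1/q}\|Ah^i\|_2^2+36\Lambda\,16^i\|Au\|_2^2.$$
At most one index $i$ has $s/8<k_i\le s/2$, and (18) applies to it. Later indices have $u^*_{k_i}=0$. Using (21) and $M>\max\{16^q,C_0\}$, we get
$$\sum_{\ell<j\le16^q\ell}(u_j^*)^2\le15\sum_{i<q}k_i(u^*_{k_i})^2\le CM(s/\ell)^{1/q}\|Au\|_2^2.$$
Replacing $\ell$ by $16^{qr}\ell$ multiplies the right-hand side by $16^{-r}$. Summing over $r\ge0$ proves (20).

*A gap between scales.* Now take $u$ and $k$ attaining equality in (19). Normalize them by $u_k^*=1$, so that
$$\|Au\|_2^2=k/F,\qquad\text{where }F:=M(s/k)^{1/q}\ge M.$$
As $F>C_0$, inequality (18) forces $k<s/40$. We may assume that $F$ exceeds any fixed constant, since otherwise we are done.

Apply Lemma 1 with $R$ indexing $k$ largest entries of $u$, with $b=k/2$, and with $\theta^2=2\Lambda/F$. The resulting vector $h$ satisfies
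$$\|Ah\|_2^2\le\frac kF,\qquad\|h\|_0\le\frac s4+9k\le\frac s2,\qquad h^*_{\lceil k/2\rceil}\ge1,\qquad(h^*_{3k+1})^2\le\frac{8\Lambda}F.$$
By (18), its head $h':=H_{3k}(h)$ has $\|Ah'\|_2^2\ge k/(2C_0)$. For $F\ge8C_0$, the triangle inequality gives $\|A(h-h')\|_2^2\ge k/(8C_0)$. Hence
$$\sum_{j>3k}(h_j^*)^2\ge2c_1k,\qquad c_1:=\frac1{16C_0\Lambda}.$$

Let $\ell$ be the largest multiple of $4$ not exceeding $c_1kF/(8\Lambda)$. For $F$ large enough, we have $\ell\ge9k$ and $\ell\ge c_1kF/(16\Lambda)$. The terms with $3k<j\le\ell$ contribute at most $c_1k$ to the above sum. Applying (20) to $h$, we conclude that
$$c_1k\le\sum_{j>\ell}(h_j^*)^2\le C_1M\Big(\frac s\ell\Big)^{1/q}\frac kF=C_1k\Big(\frac k\ell\Big)^{1/q}\le C_1k\Big(\frac{16\Lambda}{c_1F}\Big)^{1/q}.$$
Therefore $M\le F\le(16\Lambda/c_1)(C_1/c_1)^q$, and (5) follows from (19). □
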